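# Stochastic Observation Failures Can Force a Third Batch in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of experiments, and of rounds of feedback, needed in the stochastic-failure model of Iwazaki et al. [2025], where regret is measured at the best successful query. We work on $[0,1]^d$ with independent Gaussian noise. The objective lies in a Matérn ($\nu>2$) or squared exponential (SE) RKHS ball, the success function lies in a sufficiently large Matérn-$\nu_g$ ball, and the optimum succeeds with probability at least $p$. For Matérn objectives, the minimax budget for regret $\varepsilon$ is
$$p^{-1}\left(p^{-d/\nu_g}+\varepsilon^{-\frac{d}{d+4}\left(2+\frac d\nu\right)}\right),$$
up to constants and a logarithm on the first term. Three batches attain this budget, and two attain it when $p$ is fixed. However, if the objective is SE or $\nu>4+8/d$, and $p$ is a suitable power of $\varepsilon$, every two-batch policy needs polynomially more experiments. For SE objectives we determine the budget for every number of batches, up to a factor $\varepsilon^{-o(1)}$. When the learner only has to recommend a point, failures can force a second batch for every Matérn smoothness $\nu>2$.

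## 1 INTRODUCTION

Bayesian optimization (BO) is used to plan expensive experiments, and such experiments often return nothing. Iwazaki et al. [2025] model this by an unknown success probability $g(x)$ and score the learner by its best *successful* experiment. Their SF-GP-UCB algorithm has regret $T^{-(1-\tau)/2}$ for SE kernels and $T^{-\nu/(2\nu+2d)+\tau/2}$ for Matérn kernels, up to logarithms, where $\tau>0$ is a tuning parameter. They give no lower bound, and they ask whether the loss caused by $\tau$ can be avoided.

Their algorithm also waits for each outcome before choosing the next input. A laboratory usually runs experiments in batches, within which it cannot retry an input until it succeeds. We therefore ask how far both the number of experiments and the number of rounds can be reduced.

**Contributions** Under the assumptions of Sec. 2, we obtain three results.

- In Sec. 3, we prove lower bounds for one batch, two batches and fully sequential policies. The two-batch bound contains a term that matters only when experiments can fail.
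- In Sec. 4, we match the sequential bound with three batches, up to a logarithm. We match the one-batch bound up to constants, and the two-batch bound for SE objectives up to $\varepsilon^{-o(1)}$. As a corollary, $\tau$ can be removed and the Matérn regret exponent raised to $\frac{\nu}{2\nu+d}(1+\frac4d)$, which is optimal. For $\nu=5/2$ and $d=2$, the exponent rises from less than $5/18$ to $15/14$.
- In Sec. 5, we treat the regret of a recommended point for Matérn objectives. Non-adaptive designs are nearly optimal without failures, but can lose a factor of about $\varepsilon^{-2}$ with them. A second batch removes this loss.

**Related Works** The closest work is Iwazaki et al. [2025]. Iwazaki et al. [2023] study deterministic failures.

Without failures, the regret of a recommended point has order $T^{-\nu/(2\nu+d)}$ up to logarithms [Scarlett et al., 2017, Vakili et al., 2021]. A design that ignores the outputs attains this rate, and Paquier et al. [2026] show that passive designs attain the sharp rate on Hölder classes. For cumulative regret, see Ma and Scarlett [2026] for general lower bounds, and Li and Scarlett [2022] and Ma et al. [2026] for batches.

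These lower bounds do not apply to the best query, since the learner need not know which query is best. Astete-Morales et al. [2016] point out this distinction and note that the best point of random search has regret about $T^{-2/d}$. Bull [2011] gives the noise-free minimax rate $T^{-\nu/d}$.

Our sequential lower bound adapts the hidden-bump argument of Scarlett et al. [2017]. Our algorithms use Fekete points, known in online learning as barycentric spanners [Awerbuch and Kleinberg, 2008], and the Yomdin–Gromov lemma [Gromov, 1987]. One of them removes spanners repeatedly, in the spirit of the coreset peeling of Agarwal et al. [2008].

## 2 PRELIMINARIES

**Problem Settings** Let $\mathcal X=[0,1]^d$, and let $f:\mathcal X\to\mathbb R$ and $g:\mathcal X\to[0,1]$ be unknown. A query $x_t$ returns a fresh label $c_t\sim\mathrm{Bernoulli}(g(x_t))$. If $c_t=1$, it also returns $y_t=f(x_t)+\xi_t$.

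A *$K$-batch policy* with budget $T$ makes at most $T$ queries in at most $K$ batches. The size and inputs of a batch may depend on earlier batches and on internal randomness. We write $K=\infty$ for sequential policies.

**The Learner's Goal and Regret** Following Iwazaki et al. [2025], we assume that $f$ has a unique maximizer $x^*$ on $\{g>0\}$, and set
$$r_T=f(x^*)-\max_{t\le T:\,c_t=1}f(x_t),$$
with $r_T=\infty$ if no query succeeds.

**Regularity Assumptions** Kernels have unit variance and fixed lengthscales. We write $\|\cdot\|_k$ for the norm of the reproducing kernel Hilbert space (RKHS) of $k$ on $\mathcal X$.

**Assumption 2.1.** The $\xi_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of all other randomness.

**Assumption 2.2.** $\|f\|_{k_f}\le B_f$, where $k_f$ is Matérn with smoothness $\nu>2$, or SE. In the SE case we write $\nu=\infty$.

**Assumption 2.3.** $\|g-\frac12\|_{k_g}\le B_g$, where $k_g$ is Matérn with smoothness $\nu_g>0$. Moreover $B_g>B_0$, where $B_0$ is the norm of the constant function $\frac12$.

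The condition $B_g>B_0$ allows $g$ to vanish on most of the domain. Only the lower bounds use it.

**Minimax Budgets** Let $T_K(\varepsilon,p)$ be the least $T$ for which some $K$-batch policy achieves $\Pr(r_T\le\varepsilon)\ge3/4$ on every instance that satisfies these assumptions and has $g(x^*)\ge p$.

Throughout, $0<p\le1$ and $0<\varepsilon\le\varepsilon_0$. The constants $\varepsilon_0,c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d,\sigma,B_f,B_g$ and the kernels. Our bounds use three quantities:
$$H=p^{-d/\nu_g},\qquad N=\varepsilon^{-\frac d{d+4}\left(2+\frac d\nu\right)},\qquad M=\min\left\{(H\varepsilon^{-2})^{\frac d{d+4}},\ \varepsilon^{-\frac{d(d+4)}{4d+8}}\right\}.$$

## 3 LOWER BOUNDS UNDER STOCHASTIC FAILURES

**Theorem 3.1 (Lower bounds).** *Under Assumptions 2.1–2.3:*

*(a) $pT_\infty(\varepsilon,p)\gtrsim H+N$;*

*(b) $pT_1(\varepsilon,p)\gtrsim H+\varepsilon^{-d/2}$;*

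*(c) $pT_2(\varepsilon,p)\gtrsim H+N+M$.*

The proof is in Appendix B. The term $H$ counts the disjoint places where an *island* can be hidden, meaning a bump of $g$ with height $p$ and radius of order $p^{1/\nu_g}$.

**Why Two Batches Can Be Too Few** Suppose experiments succeed only on one island of radius $R$, over which $f$ varies by about $\eta\le R^2$. The first batch is chosen before the island is found, so it collects about $pTR^d$ outputs there. If this is much less than $\eta^{-2}$, the outputs do not reveal where the peak lies within the island. The second batch must then cover the island blindly, which takes $(\eta/\varepsilon)^{d/2}$ successes. Optimizing over $R$ and $\eta$ gives $M$. With three batches, the learner can find the island, measure $f$ on it, and only then aim at the peak.

## 4 ALGORITHMS WITH AT MOST THREE BATCHES

**Theorem 4.1 (Upper bounds).** *Suppose Assumptions 2.1–2.3 hold with $2<\nu<\infty$. Then:*

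*(a) $pT_3(\varepsilon,p)\lesssim H\ln(2H)+N$;*

*(b) $pT_1(\varepsilon,p)\lesssim H+\varepsilon^{-d/2}$;*

*(c) $pT_2(\varepsilon,p)\lesssim H+\varepsilon^{-d/\nu}M$;*

*(d) $pT_2(\varepsilon,p)\lesssim N$ whenever $H\le\varepsilon^{-d^2/(\nu(d+4))}$.*

*For an SE objective, these bounds hold with any finite $\nu>2$, with constants depending on that choice.*

We describe the construction here and give the proofs in Appendix C.

**Fekete Points and Sites** Let $\mathcal P_f$ and $\mathcal P_g$ be the polynomials of total degree at most $n_f=\lfloor\nu\rfloor$ and $n_g=\lfloor\nu_g\rfloor$. Let $q=\dim\mathcal P_f$. A set is *determining* if no nonzero member of $\mathcal P_f$ vanishes on it.

Let $\mathcal P$ be either space and let $S$ be a nonempty compact set. There are at most $\dim\mathcal P$ points $z_i\in S$, and polynomials $L_i\in\mathcal P$, such that
$$|L_i|\le1\quad\text{and}\quad P=\sum_iP(z_i)L_i\quad\text{on }S,\ \text{for all }P\in\mathcal P.\tag{1}$$
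To obtain these *Fekete points*, maximize the absolute evaluation determinant of a basis of $\mathcal P|_S$ and apply Cramer's rule. If $\mathcal P=\mathcal P_f$ and $S$ is determining, there are $q$ points and the interpolation identity holds on all of $\mathbb R^d$.

Divide a cube into $(n_f+n_g+1)^d$ equal subcubes. Their centers are the *sites* of the cube. The *width* of a set is its diameter in the maximum norm.

**Lemma 4.2 (Reliable points near the optimum).** *There are constants $c_0,c_1\in(0,1]$ and $\Lambda\ge1$ with the following properties. Let $g(x^*)\ge p$, and let $\rho$ be the largest power of two not exceeding $c_0p^{1/\nu_g}$.*

*(i) If a compact set $S\subset\mathcal X$ of width at most $\rho$ contains $x^*$, then one of its $\mathcal P_g$-Fekete points has $g\ge c_1p$.*

*(ii) If a cube $A\subset\mathcal X$ of side at most $\rho$ contains $x^*$, then the set $Z$ of its sites with $g\ge c_1p$ is determining. Moreover, $\max_A|P|\le\Lambda\max_Z|P|$ for all $P\in\mathcal P_f$.*

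Note that $\rho^{-d}\asymp H$. A *patch* is a nonempty compact subset of $\mathcal X$ of width at most $\rho$. It is *good* if it contains $x^*$ and $f\ge f(x^*)-\varepsilon$ throughout it.

To *probe* a patch is to query each of its $\mathcal P_g$-Fekete points $\lceil5/(c_1p)\rceil$ times. This costs $O(1/p)$ queries and needs no feedback. By (i), probing a good patch gives $r_T\le\varepsilon$ with probability at least $0.99$.

**Warmup: One Batch** Since $g$ is continuous, $x^*$ is a local maximizer of $f$ on $\mathcal X$. If a cube $A\subset\mathcal X$ contains $x^*$, then $x^*$ lies in the relative interior of one face of $A$, where vertices and $A$ itself count as faces. It is a critical point of $f$ restricted to that face.

Split every face into subcubes of side at most $\min\{\rho,c\sqrt\varepsilon\}$. Since $f$ has bounded second derivatives, one of these patches is good when $c$ is small. If $A$ has side $s$, this *plain cover* needs
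$$O\big(1+s^dH+s^d\varepsilon^{-d/2}\big)\tag{2}$$
patches. Probing the plain cover of $\mathcal X$ proves Theorem 4.1(b).

**Local Models** Data let us use fewer patches. Fix an accuracy $\eta\in(0,1]$, and let $w$ be the largest power of two not exceeding $\eta^{1/\nu}$. The closed dyadic cubes of side $w$ are called *blocks*.

A *model* on a block $Q$ consists of a determining set of nodes $z_1,\dots,z_q\in Q$, their Lagrange polynomials $L_i\in\mathcal P_f$, and estimates $\hat y_i$. It is *valid* if, for a fixed large constant $C_1$,
$$x^*\in Q,\qquad\max_i|L_i(x^*)|\le\Lambda,\qquad\max_i|\hat y_i-f(z_i)|\le C_1\eta.\tag{3}$$

Failures may confine the nodes to a tiny or very thin set. The derivatives of the $L_i$ are then large, so the model need not estimate the gradient or Hessian of $f$ well. The next lemma handles this, because its constant does not depend on the coefficients of the polynomials.

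**Lemma 4.3 (Covering all possible critical points).** *Fix $j,q,n\in\mathbb N_+$ and $\Lambda\ge1$. There is $C=C(j,q,n,\Lambda)$ with the following property. For any polynomials $F,L_1,\dots,L_q$ on $\mathbb R^j$ of degree at most $n$, and any $J\in\mathbb N_+$, there is a family of at most $CJ^j$ compact subsets of $[0,1]^j$, each of width at most $C/J$, for which the following holds.*

*Let $\phi=F+\sum_ia_iL_i+\psi$, where $\|a\|_2\le1$ and $\psi\in C^2(\mathbb R^j)$ has gradient and Hessian of norm at most $1$ on $[0,1]^j$. Suppose $u^*\in[0,1]^j$ satisfies $\nabla\phi(u^*)=0$ and $\max_i|L_i(u^*)|\le\Lambda$. Then some member of the family contains $u^*$, and $|\phi-\phi(u^*)|\le C/J^2$ throughout that member.*

**Lemma 4.4 (The last batch).** *Let $\varepsilon\le\eta\le1$ and $V(\eta)=\eta^{-d/\nu}(\eta/\varepsilon)^{d/2}$. Given at most one model per block, one can construct $O(H+V(\eta))$ patches that include a good patch whenever some model is valid.*

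**Proposed Algorithm** Algorithm 1 spends two batches on obtaining a valid model. The closed dyadic cubes of side $s$ are called *cells*.

> **Algorithm 1** (three batches). Set $\eta=\varepsilon^{d/(d+4)}$ and $s=\min\{\rho,w\}$.
>
> 1. *Locate.* Query every site of every cell $\lceil C\ln(2w/s)/p\rceil$ times. Call a site *live* if its fraction of successes is at least $c_1p/2$.
> 2. *Measure.* In each block whose live sites are determining, take their $\mathcal P_f$-Fekete points as nodes. Query each node $\lceil C/(p\eta^2)\rceil$ times. Let $\hat y_i$ be the mean of these outputs, or $0$ if there are none.
> 3. *Hit.* Probe all patches given by Lemma 4.4.

The two-batch algorithms merge the first two steps. One measures every site accurately. The other measures coarsely, pools outputs across sites, and uses the plain cover on the few cells where pooling gives no guarantee.

**Corollary 4.5 (The role of the third batch).** *Suppose Assumptions 2.1–2.3 hold.*

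*(i) For an SE objective, uniformly in $p$ and up to factors $\varepsilon^{-o(1)}$,*
$$pT_1=H+\varepsilon^{-d/2},\qquad pT_2=H+M,\qquad pT_K=H+\varepsilon^{-2d/(d+4)}\quad(3\le K\le\infty).$$

*(ii) If $4+8/d<\nu\le\infty$ and $p$ is chosen so that $H=N$, then $T_2/T_3\gtrsim\varepsilon^{-\gamma}$ for some $\gamma>0$.*

By contrast, for fixed $p$ and small $\varepsilon$, Theorem 4.1(d) shows that two batches are optimal, up to constants for Matérn objectives and up to $\varepsilon^{-o(1)}$ for SE objectives. This includes the problem without failures, since the proof of the lower bound $N$ uses $g\equiv p$.

The table gives the exponent of $1/\varepsilon$ in $pT_K$ for an SE objective with $H=N$.

| $d$ | one batch | two batches | three or more |
|---|---|---|---|
| 2 | $1$ | $3/4$ | $2/3$ |
| 4 | $2$ | $4/3$ | $1$ |
| 12 | $6$ | $21/8$ | $3/2$ |

SF-GP-UCB is not told $g(x^*)$. Our algorithm can also do without this knowledge, at no cost in batches.

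**Corollary 4.6 (Unknown success probability).** *Suppose Assumptions 2.1–2.3 hold with $2<\nu<\infty$. For every $T$ and $\delta\in(0,1/2)$, a single three-batch policy has the following guarantee on every instance. Put $p=g(x^*)$ and $n=pT/[\ln^2(2/p)\ln(1/\delta)]$. If $n\ge CH\ln(2H)$, then with probability at least $1-\delta$,*
$$r_T\le Cn^{-\frac{\nu}{2\nu+d}\left(1+\frac4d\right)}.$$

The effective sample size $n$ is linear in $T$. In our setting, the deterioration to $T^{1-\tau}$ in Iwazaki et al. [2025] is therefore avoidable.

**Limitations of Our Analysis** For Matérn objectives, our two-batch bounds can differ by a factor of up to $\varepsilon^{-d/\nu}$. In particular, we do not decide whether a third batch helps when $\nu\le4+8/d$. We assume a cube and independent noise, whereas Iwazaki et al. [2025] allow compact domains and conditionally sub-Gaussian noise. We make no claim of computational efficiency.

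## 5 RECOMMENDING A POINT

Suppose the learner outputs a point $\hat x$ after its last batch and only needs $f(x^*)-f(\hat x)\le\varepsilon$. No success at $\hat x$ is required, and no condition is placed on $g(\hat x)$. Define $T_K^{\rm rec}(\varepsilon,p)$ as before, with this criterion.

**Theorem 5.1.** *Suppose Assumptions 2.1–2.3 hold with $2<\nu<\infty$. Up to factors polylogarithmic in $1/(p\varepsilon)$,*
$$pT_1^{\rm rec}=H\varepsilon^{-2}+\varepsilon^{-2-d/\nu},\qquad pT_K^{\rm rec}=H+\varepsilon^{-2-d/\nu}\quad(2\le K\le\infty).$$

The proof is in Appendix D. For $p=1$ the two budgets agree, in line with Vakili et al. [2021]. For $H\ge\varepsilon^{-2-d/\nu}$ they differ by $\varepsilon^{-2}$, up to logarithms.

## 6 CONCLUSIONS

For smooth objectives and Matérn success functions, finding where experiments succeed and optimizing the objective have additive costs. Three batches attain their sum, up to the factors stated above. For SE and sufficiently smooth Matérn objectives, two batches cannot always do so. The exact two-batch budget for finite $\nu$ remains open.

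## References

P. K. Agarwal, S. Har-Peled, and H. Yu. Robust shape fitting via peeling and grating coresets. *Discrete & Computational Geometry*, 2008.

S. Astete-Morales, M.-L. Cauwet, and O. Teytaud. Analysis of different types of regret in continuous noisy optimization. *GECCO*, 2016.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

G. Binyamini and D. Novikov. The Yomdin–Gromov algebraic lemma revisited. *Arnold Mathematical Journal*, 2021.

A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.

D. Burguet. A proof of Yomdin–Gromov's algebraic lemma. *Israel Journal of Mathematics*, 2008.

M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque*, 1987.

S. Iwazaki, S. Takeno, T. Tanabe, and M. Irie. Failure-aware Gaussian process optimization with regret bounds. *NeurIPS*, 2023.

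S. Iwazaki, T. Tanabe, M. Irie, S. Takeno, K. Matsui, and Y. Inatsu. No-regret Bayesian optimization with stochastic observation failures. *AISTATS*, 2025.

Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.

C. Ma, K. Chen, and J. Scarlett. Batched kernelized bandits: Refinements and extensions. arXiv:2603.12627, 2026.

C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

T. Paquier, A. B. Tsybakov, F. Portier, and M. M. Kalan. Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives. arXiv:2609.18678, 2026.

J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, and D. Shiu. Optimal order simple regret for Gaussian process bandits. *NeurIPS*, 2021.

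H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

## A PRELIMINARIES FOR PROOFS

We write $|\cdot|$ for the Euclidean norm and identify each RKHS function with its minimum-norm extension to $\mathbb R^d$.

**Lemma A.1.** *Let $k$ be a Matérn kernel with smoothness $\mu>0$.*

*(i) If $\|v\|_k\le1$, $x_0\in\mathcal X$ and $s>0$, there is a polynomial $P$ of degree at most $\lfloor\mu\rfloor$ such that $|\partial^\alpha(v-P)(x)|\le Cs^{\mu-j}$ for $|x-x_0|\le s$ and every multi-index $\alpha$ of order $j<\mu$. If $\mu>2$, then $v$ is $C^2$, with second derivatives bounded by $C$.*

*(ii) If $v$ is smooth and compactly supported, or $v=k(\cdot,0)$, then $\|v((\cdot-z)/s)\|_k\le C_vs^{-\mu}$ for $0<s\le1$. In the second case $C_v=1$.*

*(iii) The SE RKHS embeds continuously in the RKHS of $k$.*

*Proof.* We use the spectral description of the RKHS [Wendland, 2005, Chapter 10]. Let $\omega$ have the spectral density $S(\omega)\propto(1+c|\omega|^2)^{-\mu-d/2}$. Each $v$ in the RKHS has the form $v(x)=\mathbb E[a(\omega)e^{i\omega\cdot x}]$ with $\mathbb E|a|^2=\|v\|_k^2$. Equivalently, the squared norm on $\mathbb R^d$ is a constant times $\int|\hat v|^2/S$. Restriction to $\mathcal X$ does not increase norms.

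For (i), put $n=\lfloor\mu\rfloor$ and
$$P(x)=\operatorname{Re}\mathbb E\Big[a(\omega)e^{i\omega\cdot x_0}\,\mathbf 1\{|\omega|\le1/s\}\sum_{l\le n}\frac{(i\omega\cdot(x-x_0))^l}{l!}\Big].$$
Taylor's theorem and Cauchy–Schwarz give
$$|\partial^\alpha(v-P)(x)|^2\le\mathbb E\big[|\omega|^{2j}\min\{1,s|\omega|\}^{2(n+1-j)}\big].$$
The density of $|\omega|$ at $t$ is at most $Ct^{-2\mu-1}$. Since $j<\mu<n+1$, the expectation is at most $Cs^{2\mu-2j}$. The last claim of (i) follows from $\mathbb E|\omega|^4<\infty$.

Part (ii) follows from a change of variables and $S(\omega/s)\ge s^{2\mu+d}S(\omega)$. Part (iii) holds because a Gaussian density is at most a constant times $S$. □

Write $k_f(x,x')=\kappa(x-x')$. Then $\kappa\in L^2(\mathbb R^d)$ and
$$c\min\{1,|x|^2\}\le1-\kappa(x)\le C|x|^2.\tag{4}$$
Indeed, $1-\kappa(x)=\mathbb E[1-\cos(\omega\cdot x)]$ is positive for $x\ne0$, tends to $1$ at infinity, and is asymptotic to $\mathbb E(\omega\cdot x)^2/2$ at $0$.

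**Lemma A.2 (Yomdin–Gromov; Gromov [1987], Burguet [2008], Binyamini and Novikov [2021]).** *For all $m,\beta\in\mathbb N_+$ there is $C(m,\beta)$ with the following property. Let $\Gamma\subset[0,1]^m$ be a compact semialgebraic set of dimension at most $j$, defined by polynomial equations and inequalities whose degrees sum to at most $\beta$. Then $\Gamma$ is covered by the images of at most $C(m,\beta)$ maps $(0,1)^j\to\Gamma$ of class $C^2$, whose first and second partial derivatives are bounded by $1$.*

## B PROOF OF THEOREM 3.1

In each step we draw an admissible instance at random and bound the average probability of the event $E=\{r_T\le\varepsilon\}$. Let $z$ be uniform on $[0.4,0.6]^d$.

**Success functions.** The constant $g\equiv p$ is admissible, since $|p-\frac12|\le\frac12$. Fix a smooth $b:\mathbb R^d\to[0,1]$ that equals $1$ for $|x|\le\frac12$ and $0$ for $|x|\ge1$. Define the island
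$$g_{z,R}(x)=p\,b((x-z)/R).$$
Let $R_0=C_2p^{1/\nu_g}$ with $C_2$ large. By Lemma A.1(ii), $\|g_{z,R}\|_{k_g}\le(B_g-B_0)/2$ for $R_0\le R\le0.1$. One island, or a sum of two disjoint islands, therefore satisfies Assumption 2.3.

If $R_0>0.1$, then $H\le C$, and so $H+M\lesssim N$. Steps 2 and 3 then prove the theorem. In Steps 1 and 4 we may thus assume $R_0\le0.1$.

**Change of measure.** Record the instance parameters, the internal randomness, all queries and labels, and the outputs of a set $O$ of rounds. Below, $O$ is either all rounds or the first of two batches, so the queries depend only on recorded data. Let $\mathbb P$ be the law of this record. Let $\mathbb Q$ be its law when outputs are generated from a reference function $f_0$, with $g$ and the prior unchanged. The event $E$ is always defined using $f$. The chain rule for relative entropy and Pinsker's inequality give
$$\mathbb P(E)\le\mathbb Q(E)+\Big(\frac1{4\sigma^2}\,\mathbb E_{\mathbb Q}\sum_{t\in O}g(x_t)\big(f(x_t)-f_0(x_t)\big)^2\Big)^{1/2}.\tag{5}$$

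**Step 1: $pT_\infty\gtrsim H$.** Take $g=g_{z,R_0}$ and $f=B_f\kappa(\cdot-z)$. Until its first success, the policy makes the queries $x_t^0$ that it would make if every label were $0$. These are independent of $z$. The probability of any success is therefore at most
$$\sum_t\mathbb E\,g_{z,R_0}(x_t^0)\le CpTR_0^d\le C'pT/H.$$

**Step 2: $pT_\infty\gtrsim N$.** Put $\eta=\varepsilon^{d/(d+4)}$ and $s=\eta^{1/\nu}$, so that $s=1$ for the SE kernel. Take $g\equiv p$ and
$$f=B_f\eta\,\kappa((\cdot-z)/s).$$
Its norm is at most $B_f$ by Lemma A.1(ii), and $x^*=z$. For small $\varepsilon_0$, (4) places every $\varepsilon$-optimal point within $Cs\sqrt{\varepsilon/\eta}$ of $z$.

Apply (5) with $f_0=0$ and all rounds recorded. Under $\mathbb Q$, the queries and labels are independent of $z$. Also $\mathbb E_zf(x)^2\le C\eta^2s^d$ for every $x$. Hence
$$\mathbb P(E)\le CpTs^d(\varepsilon/\eta)^{d/2}+C(pTs^d\eta^2)^{1/2}=C\frac{pT}N+C\Big(\frac{pT}N\Big)^{1/2}.$$
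Together with Step 1, this proves (a).

**Step 3: one batch.** Take $g\equiv p$ and $f=B_f\kappa(\cdot-z)$. The queries and labels are independent of $z$, and the $\varepsilon$-optimal points lie within $C\sqrt\varepsilon$ of $z$. So $\mathbb P(E)\le CpT\varepsilon^{d/2}$. Together with (a), this proves (b).

**Step 4: two batches.** Set
$$R=\max\{R_0,\varepsilon^{d/(4d+8)}\},\qquad\eta=(R^{-d}\varepsilon^{d/2})^{2/(d+4)},\qquad\lambda=B_f\eta/R^2.$$
We have $R\le0.1$ for small $\varepsilon_0$. The inequality $R\ge\varepsilon^{d/(4d+8)}$ is equivalent to $\eta\le R^2$, so $\lambda\le B_f$.

Given $z$, draw $a$ uniformly from the ball of radius $R/2$ around $z$. Take
$$g=g_{z,R},\qquad f=\lambda\kappa(\cdot-a).$$
This instance is admissible, with $x^*=a$ and $g(a)=p$. Apply (5) with $f_0\equiv\lambda$ and with $O$ the first batch. The outputs of the second batch affect neither the queries nor $E$.

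On the support of $g$, (4) gives $|f-f_0|\le C\lambda R^2\le C'\eta$. The first batch is independent of $z$, and $\mathbb E_zg_{z,R}(x)\le CpR^d$ for every $x$. The expectation in (5) is therefore at most $CpTR^d\eta^2$.

Under $\mathbb Q$ and given $z$, the point $a$ is independent of all queries and labels. By (4) and the boundedness of $\mathcal X$, a query is $\varepsilon$-optimal only if it lies within $C\sqrt{\varepsilon/\lambda}\le C'R\sqrt{\varepsilon/\eta}$ of $a$. This has conditional probability at most $C(\varepsilon/\eta)^{d/2}$. The expected number of successes is at most $pT$, so
$$\mathbb P(E)\le CpT(\varepsilon/\eta)^{d/2}+C(pTR^d\eta^2)^{1/2}.$$
By the choice of $\eta$ and $R$,
$$(\eta/\varepsilon)^{d/2}=R^{-d}\eta^{-2}=(R^{-d}\varepsilon^{-2})^{d/(d+4)}\asymp M.$$
Thus $\mathbb P(E)\ge3/4$ forces $pT\gtrsim M$. Together with (a), this proves (c). □

## C PROOFS OF SECTION 4

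### C.1 Proof of Lemma 4.2

Fix a small constant $\zeta>0$. If $c_0$ is small enough, Lemma A.1(i) gives $G\in\mathcal P_g$ with $|g-G|\le\zeta p$ on the part of $\mathcal X$ within distance $\sqrt d\rho$ of $x^*$.

(i) Let $q_g=\dim\mathcal P_g$. By (1) and $g\ge0$,
$$(1-\zeta)p\le G(x^*)\le q_g\Big(\max_ig(z_i)+\zeta p\Big).$$
If $\zeta\le1/(4q_g)$, then $\max_ig(z_i)\ge p/(2q_g)$.

(ii) The product of nonzero $P\in\mathcal P_f$ and $P'\in\mathcal P_g$ is nonzero and has degree at most $n_f+n_g$. It therefore cannot vanish on all sites. By compactness of the unit spheres and by scaling, there is $c_2\in(0,1]$, independent of $A$, with
$$\max_{\text{sites of }A}|PP'|\ge c_2\max_A|P|\,\max_A|P'|.$$
Choose $c_1=\zeta=\min\{c_2/4,1/(4q_g)\}$. Suppose some $P\in\mathcal P_f$ with $\max_A|P|=1$ vanishes on $Z$. Taking $P'=G$ gives $c_2(1-\zeta)p\le(c_1+\zeta)p$, which is false. So $Z$ is determining.

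Up to scaling and translation, there are finitely many determining subsets of the sites. Each defines a norm on $\mathcal P_f$, and equivalence of norms gives a common constant $\Lambda$. □

### C.2 Proof of Lemma 4.3

Let $\Phi(u)=(u,L_1(u),\dots,L_q(u))\in\mathbb R^{j+q}$, with Jacobian $D(u)$. Then $D^\top D\succeq I$. Define
$$\theta(u)=D(u)\big(D(u)^\top D(u)\big)^{-1}\nabla F(u).$$
This is the minimum-norm solution of $D(u)^\top\theta=\nabla F(u)$. Consider
$$\Gamma=\big\{(\Phi(u),\theta(u)):u\in[0,1]^j,\ \max_i|L_i(u)|\le\Lambda,\ |\theta(u)|\le2\big\}.$$

The set $\Gamma$ is compact and lies in a box of bounded size. It is a graph over a subset of $\mathbb R^j$. After clearing the denominator $\det(D^\top D)\ge1$, it is defined by a bounded number of polynomial conditions of bounded degree. In particular, its dimension is at most $j$.

Rescale the box and apply Lemma A.2. This covers $\Gamma$ by boundedly many maps
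$$t\mapsto\big(\Phi(u(t)),\theta(u(t))\big),\qquad t\in(0,1)^j,$$
whose values and first two derivatives are bounded by $C$. Here $u(t)$ consists of the first $j$ coordinates, so it obeys the same bounds.

Split $(0,1)^j$ into $J^j$ cubes of side $1/J$. The family consists of the closures of their images under the maps $u(\cdot)$. It has the required size and widths, and it does not depend on $a$ or $\psi$.

Now take $\phi$ and $u^*$ as in the statement. The equation $\nabla\phi(u^*)=0$ reads
$$\nabla F(u^*)=-D(u^*)^\top\big(\nabla\psi(u^*),a\big).$$
Minimality gives $|\theta(u^*)|\le\sqrt2$. Hence $u^*=u(t^*)$ for one of the maps and some $t^*\in(0,1)^j$. Along this map, $\nabla F=D^\top\theta$ and the chain rule give
$$\partial_l(\phi\circ u)=(\theta\circ u)\cdot\partial_l(\Phi\circ u)+\sum_ia_i\,\partial_l(L_i\circ u)+(\nabla\psi\circ u)\cdot\partial_lu.$$

Every factor on the right is bounded and has bounded first derivatives in $t$. So the Hessian of $\phi\circ u$ is bounded by $C$. Its gradient vanishes at $t^*$, and Taylor's theorem gives
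$$|\phi(u(t))-\phi(u^*)|\le C|t-t^*|^2.$$
The cube containing $t^*$ yields the required member of the family. □

### C.3 Proof of Lemma 4.4

Given a model on $Q$, put $\hat f_Q=\sum_i\hat y_iL_i$. Let $P\in\mathcal P_f$ approximate $f$ on $Q$ as in Lemma A.1(i). Then
$$f=\hat f_Q+\sum_i\big(P(z_i)-\hat y_i\big)L_i+(f-P).\tag{6}$$
Rescale $Q$ to the unit cube. In the new coordinates, $f-P$ and its first two derivatives are $O(w^\nu)=O(\eta)$. If the model is valid, the coefficients in the sum are also $O(\eta)$. So for a large constant $C_3$, the restriction of $f/(C_3\eta)$ to any face of $Q$ has the form required in Lemma 4.3, with $F=\hat f_Q/(C_3\eta)$.

For every model, apply Lemma 4.3 on each face of positive dimension, with
$$J=\big\lceil C_4\max\{\sqrt{\eta/\varepsilon},\,w/\rho\}\big\rceil.$$
Add the vertices as singletons. For large $C_4$, all these sets have width at most $Cw/J\le\rho$ in the original coordinates. Their number is $O(w^{-d}J^d)=O(V(\eta)+H)$.

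Suppose the model on $Q$ is valid. As in the warmup, $x^*$ is a vertex of $Q$ or a critical point of $f$ on a face of $Q$. By (3) and Lemma 4.3, some patch contains $x^*$ and satisfies $|f-f(x^*)|\le CC_3\eta/J^2\le\varepsilon$. □

To make these selections measurable, round each $\hat y_i$ to a multiple of $\eta$. Only countably many models then occur, and $C_1$ grows by at most one.

### C.4 Proof of Theorem 4.1

Part (b) was proved in the warmup, and the SE statement follows from Lemma A.1(iii).

In each algorithm below, $s\le\min\{\rho,w\}$ is a power of two. Fix a cell $A^*\ni x^*$ and the block $Q^*\supset A^*$. Let $Z^*$ be the set of sites of $A^*$ with $g\ge c_1p$. Lemma 4.2(ii) and (1) give the following fact.

> (∗) If a set of sites in $Q^*$ contains $Z^*$, then it is determining, and the Lagrange polynomials of its Fekete points satisfy $|L_i(x^*)|\le\Lambda$.

The nodes, and all queries before the last batch, depend only on labels. Conditionally on the labels of those batches, their noise variables are therefore still independent with variance $\sigma^2$. Each argument uses at most four events that fail with probability at most $0.01$, including the final probe.

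**Three batches.** In step 1 of Algorithm 1, each site is queried $m=\lceil C\ln(2w/s)/p\rceil$ times. By Chernoff's bounds, a site with $g\ge c_1p$ fails to be live with probability at most $e^{-c_1pm/12}$. The same bound holds for a site with $g<c_1p/4$ being live.

The block $Q^*$ has $O((w/s)^d)$ sites. For large $C$, with probability at least $0.99$, all of $Z^*$ is live and every live site of $Q^*$ has $g\ge c_1p/4$. Then (∗) applies to the live sites.

In step 2, with probability at least $0.99$, each of the $q$ nodes of $Q^*$ yields at least $\eta^{-2}$ outputs. For large $C_1$, Chebyshev's inequality then shows that the model is valid with probability at least $0.99$. By Lemma 4.4, step 3 probes a good patch. The budget satisfies
$$pT\lesssim s^{-d}\ln(2w/s)+\eta^{-2-d/\nu}+H+V(\eta).$$
The first term is $O(H\ln(2H)+\eta^{-d/\nu})$. For $\eta=\varepsilon^{d/(d+4)}$ we have $\eta^{-2-d/\nu}=V(\eta)=N$. This proves (a).

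**Two batches, by measuring every site.** Let $\eta\in[\varepsilon,1]$ and $s=\min\{\rho,w\}$. In the first batch, query every site $\lceil C/(p\eta^2)\rceil$ times. Call a site live if it yields at least $\eta^{-2}$ outputs. In each block whose live sites are determining, use their Fekete points as nodes and the sample means as estimates.

With probability at least $0.99$, all of $Z^*$ is live. By (∗) and Chebyshev's inequality, the model on $Q^*$ is then valid with probability at least $0.99$. The second batch probes the patches of Lemma 4.4. Hence
$$pT_2\lesssim(H+\eta^{-d/\nu})\eta^{-2}+V(\eta).\tag{7}$$
Taking $\eta=\varepsilon^{d/(d+4)}$ proves (d).

For (c) we may assume $H\le\varepsilon^{-d/2}$, since otherwise (b) gives $pT_2\lesssim H$. Take $\eta=(H\varepsilon^{d/2})^{2/(d+4)}$, which lies in $[\varepsilon,1]$. Then $H\eta^{-2}=(\eta/\varepsilon)^{d/2}=(H\varepsilon^{-2})^{d/(d+4)}$, and (7) gives
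$$pT_2\lesssim\varepsilon^{-d/\nu}(H\varepsilon^{-2})^{d/(d+4)}.\tag{8}$$

**Two batches, by peeling.** Take $\eta=\varepsilon^{d/(2d+4)}$ and $k=\lceil\eta^{-2}\rceil$. Let $s$ be the largest power of two with $s\le\min\{\rho,w\}$ and $s^d\le\eta^{2+d/2}$.

In the first batch, query every site $\lceil C/p\rceil$ times. Call a site live if it succeeds at least once, and keep its first output. With probability at least $0.99$, all of $Z^*$ is live. We work on this event.

In each block, let $Z_0$ be the set of live sites. While $j<k$ and $Z_j$ is determining, do the following:

- Let $\Pi_j\in\mathcal P_f$ interpolate the outputs at the Fekete points of $Z_j$.
- Remove these $q$ points to form $Z_{j+1}$, and *mark* the cells that contain them.

If $Z_k$ is reached and is determining, form a model whose nodes $z_i$ are the Fekete points of $Z_k$, with estimates
$$\hat y_i=\frac1k\sum_{j<k}\Pi_j(z_i).$$
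The second batch probes the patches of Lemma 4.4 and the plain cover of every marked cell.

If $A^*$ is marked, its plain cover contains a good patch. Otherwise every $Z_j$ in $Q^*$ contains $Z^*$. By (∗), the model on $Q^*$ then exists and satisfies $|L_i(x^*)|\le\Lambda$.

It remains to check the estimates. Since $z_i\in Z_k\subset Z_j$, (1) expresses $\Pi_j(z_i)$ as a combination of $q$ outputs with weights in $[-1,1]$. Interpolation reproduces $\mathcal P_f$, so by Lemma A.1(i) its bias is $O(w^\nu)=O(\eta)$. Different $j$ use disjoint sites, so $\hat y_i$ has conditional variance at most $q\sigma^2/k\le q\sigma^2\eta^2$. For large $C_1$, Chebyshev's inequality shows that the model is valid with probability at least $0.99$.

Finally we count queries. There are at most $\min\{s^{-d},qkw^{-d}\}$ marked cells. By (2) and $s\le\rho$, their plain covers contain
$$O\big(s^{-d}+\eta^{-2-d/\nu}s^d\varepsilon^{-d/2}\big)=O\big(s^{-d}+V(\eta)\big)$$
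patches in total. Also $s^{-d}\lesssim H+\eta^{-2-d/2}$, and
$$\eta^{-2-d/2}=(\eta/\varepsilon)^{d/2}=\varepsilon^{-d(d+4)/(4d+8)}.$$
Therefore
$$pT_2\lesssim H+\varepsilon^{-d/\nu}\,\varepsilon^{-d(d+4)/(4d+8)}.\tag{9}$$
The better of (8) and (9) proves (c). □

### C.5 Proofs of Corollaries 4.5 and 4.6

For Corollary 4.5(i), combine Theorem 3.1 with Theorem 4.1 for arbitrarily large finite $\nu$. If $H\le\varepsilon^{-d/2}$, the factor $\ln(2H)$ is absorbed in $\varepsilon^{-o(1)}$. Otherwise Theorem 4.1(b) gives $pT_K\lesssim H$ for all $K$.

For (ii), write $H=N=\varepsilon^{-e}$ with $e=\frac d{d+4}(2+\frac d\nu)$. The two terms defining $M$ have exponents $\frac{d(e+2)}{d+4}$ and $\frac{d(d+4)}{4d+8}$. The first exceeds $e$ exactly when $\nu>2$. The second exceeds $e$ exactly when $\nu>4+8/d$. Now compare $pT_2\gtrsim M$ with $pT_3\le\varepsilon^{-e-o(1)}$. □

For Corollary 4.6, let $m=\lceil\ln(1/\delta)\rceil$. For each $j\ge0$, run $m$ independent copies of Algorithm 1 with parameter $p_j=2^{-j}$, each with budget $T/(2m(j+1)^2)$. Each copy uses the smallest $\varepsilon\le\varepsilon_0$ for which the bound of Theorem 4.1(a) fits its budget, and is skipped if there is none. Run all copies in the same three batches. The total budget is at most $\pi^2T/12<T$.

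Choose $j$ with $p/2<p_j\le p$. The budget of each copy at this level, multiplied by $p_j$, is at least $cn$. The condition on $n$ ensures that these copies run, with $\varepsilon\le Cn^{-\frac\nu{2\nu+d}(1+\frac4d)}$. The overall regret is at most that of the best copy, and all $m$ copies miss their target with probability at most $4^{-m}\le\delta$. □

## D PROOF OF THEOREM 5.1

**Upper bounds.** Set $\eta=c\varepsilon$. With two batches, build models by steps 1 and 2 of Algorithm 1. With one batch, build them by measuring every site, as in Appendix C.4. Neither construction needs $\eta\ge\varepsilon$.

Multiply all repetition counts, and the required number $\eta^{-2}$ of outputs, by $C\ln(1/(p\varepsilon))$. The number of sites is polynomial in $1/(p\varepsilon)$. Chernoff's bounds, Gaussian tails and a union bound show that, with probability at least $3/4$, the model on $Q^*$ is valid and every model satisfies $|\hat y_i-f(z_i)|\le C_1\eta$.

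By (6), we then have $|f-\hat f_Q|\le C\eta$ on each set
$$U_Q=\{x\in Q:\max_i|L_i(x)|\le\Lambda\}.$$
Recommend a maximizer of $\hat f_Q(x)$ over all modeled blocks $Q$ and all $x\in U_Q$. Since $x^*\in U_{Q^*}$, the regret is at most $2C\eta\le\varepsilon$ for small $c$. Up to logarithms, $pT$ is $H+\eta^{-2-d/\nu}$ with two batches and $(H+\eta^{-d/\nu})\eta^{-2}$ with one.

**Sequential lower bound.** Repeat Step 2 of Appendix B with $\eta=C\varepsilon$ and $E=\{f(x^*)-f(\hat x)\le\varepsilon\}$. For large $C$, every $\varepsilon$-optimal point lies within $s=\eta^{1/\nu}$ of $z$. Thus $\mathbb Q(E)\le C's^d\le1/4$ for small $\varepsilon_0$, and (5) gives $pT\gtrsim\varepsilon^{-2-d/\nu}$.

If $R_0>0.1$, then $H\le C$, and this proves both lower bounds. Otherwise, use the instances of Step 1. The recommendation that follows an all-failure run is independent of $z$, so it is $\varepsilon$-optimal with probability at most $C\varepsilon^{d/2}$. Hence $\mathbb P(E)\le C\varepsilon^{d/2}+CpT/H$, which gives $pT\gtrsim H$.

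**One-batch lower bound.** Assume $R_0\le0.1$. Put $z_\pm=z\pm e_1/4$, where $e_1$ is the first coordinate vector, and $g=g_{z_+,R_0}+g_{z_-,R_0}$. Let $\beta\ge0$ be smooth, supported in the ball of radius $0.1$, with unique maximum $\beta(0)=1$. For a uniform random sign $\iota$, take
$$f_\iota=(c+\iota\varepsilon)\beta(\cdot-z_+)+(c-\iota\varepsilon)\beta(\cdot-z_-).$$
These instances are admissible when $c$ is small and $\varepsilon_0<c$. Given $z$, the $\varepsilon$-optimal sets for the two signs are disjoint.

The queries are independent of $z$, and $|f_{+1}-f_{-1}|\le2\varepsilon$. So the relative entropy between the two joint laws of $z$ and the data is at most $CpTR_0^d\varepsilon^2$. By Pinsker's inequality, the average probability of an $\varepsilon$-optimal recommendation is at most
$$\tfrac12+C\big(pT\varepsilon^2/H\big)^{1/2}.$$
Thus $pT_1^{\rm rec}\gtrsim H\varepsilon^{-2}$. Together with the sequential bound, this completes the proof. □
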